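# Algebraic Lower Bounds for the Phaseless Far-Field Misfit and the Limits of Finite-Mode Surrogates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a star-shaped sound-soft obstacle in a homogeneous medium from phaseless far-field data. The data are generated, in the presence of a reference ball, by one plane wave and by point sources ranging over the boundary of a non-resonant convex polytope. Admissible obstacles are bounded a priori in $C^{1,\beta}$ in two dimensions and in $C^{3,1}$ in three. We prove that the misfit between a fixed analytic obstacle and any admissible obstacle is bounded below by a power of their Hausdorff distance. Thus this exponentially ill-posed problem is Hölder stable at every admissible analytic obstacle. We then construct obstacles, in the parameter class for which Fan, Hong and Jin derived neural network expression rates, whose data stay at distance at least $N^{-\kappa}$ from the data of every admissible obstacle of degree $N$. Hence the model error of finite-mode surrogates remains algebraic even if all shape parameters are refitted. This holds for every decay index $q>0$ in two dimensions and for $q>9/4$ in three. The proofs use combinations of measurements whose first shape variation vanishes and whose second variation is elliptic.

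**Key words:** inverse obstacle scattering, phaseless data, Hölder stability, surrogate model, lower bound

## 1 Introduction

The shape of an impenetrable body can be probed by illuminating it with time-harmonic waves and recording the scattered field far away. Many detectors record only intensities, and the loss of the phase creates ambiguities such as translation invariance. Zhang and Guo [22] removed them by adding a known reference ball and superposing a plane wave with point sources on the boundary of a convex polytope. Reconstruction from such data requires many forward solves, which makes inexpensive surrogates attractive.

The relevant theory of surrogates falls into two groups. Upper bounds rest on shape holomorphy [8, 11]. For the configuration above, Fan, Hong and Jin [9] expand the logarithm of the radius in harmonics whose coefficients decay with an index $q$. They obtain ReLU networks with $n$ inputs and error about $n^{-q}$ in two dimensions and $n^{1-\sqrt{1+q}}$ in three. Lower bounds such as [1] concern the worst member of a class of holomorphic functions, and do not apply to a particular scattering map.

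For inversion one might expect much more than an algebraic rate. To fit the data, a method needs only some obstacle in its model that reproduces them. The data are analytic functions, and at a smooth obstacle the linearized effect of a harmonic decays faster than any power of its degree. This suggests that the low harmonics could be refitted to compensate for the omitted ones, up to an exponentially small error.

In this work we show that this is false, because of a second-order effect. We assume a homogeneous medium, a non-resonant polytope, and an a priori bound in $C^{1,\beta}$ for $d=2$ or $C^{3,1}$ for $d=3$. There are two main contributions.

First, let $\Omega_0$ be an admissible obstacle with analytic boundary. We prove that the phaseless misfit $\mathcal M$ satisfies
$$\mathcal M(\Omega,\Omega_0)\ge c\,d_{\rm H}(\Omega,\Omega_0)^{1/\alpha}$$
for some $\alpha>0$ and all admissible $\Omega$ (Theorem 3.1). The competitors $\Omega$ need be neither analytic nor finitely parametrized, and finitely many observation directions suffice.

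Second, we consider the smallest misfit attainable with admissible obstacles of degree $N$. Its worst case over the parameter class of [9] lies between $N^{-\kappa_0(1+q)}$ and $CN^{-q}$ (Theorem 4.1), for $q>0$ if $d=2$ and $q>9/4$ if $d=3$. So refitting cannot produce a superalgebraic rate, and the best exponent grows linearly in $q$.

Stability estimates of logarithmic type for sound-soft obstacles go back to Isakov [12]; see also [19]. Di Cristo and Rondi [7], following Mandache [16], showed that estimates which are uniform over pairs of obstacles in a $C^m$ ball cannot be better than logarithmic. See [14] for general instability mechanisms and [23] for phaseless medium scattering. Lipschitz or Hölder estimates are known when both unknowns belong to a finite-dimensional family [4, 24], with constants that depend on the family. To our knowledge, a Hölder estimate at a fixed obstacle against a full ball of finitely smooth competitors is new, even for phased data. Analyticity cannot be replaced by $C^\infty$ smoothness, as we show by adapting the counting argument of [7, 16] (Proposition 4.1).

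Two further devices are borrowed. Absorbing a Taylor remainder by interpolation is standard in inverse problems [20] and for second variations in shape optimization [6]. Solving for jets by linear algebra is the idea behind Nash's free maps [18].

Section 2 describes the setting. Section 3 proves the Hölder bound, and Section 4 derives the limits of finite-mode surrogates. The appendix treats planar competitors of low regularity. The letters $c,C$ denote positive constants that may vary, and $\asymp$ denotes a two-sided bound with such constants.

## 2 Preliminaries

### 2.1 Phaseless data with a reference ball

Fix $d\in\{2,3\}$, $k>0$ and $\mathbf d\in\mathbb S^{d-1}$. The following assumption is in force throughout.

**Assumption 2.1.** $B$ is an open ball, $P$ is a bounded open convex polytope, and $D$ is a bounded open convex set. Their closures are pairwise disjoint, and $k^2$ is not a Dirichlet eigenvalue of $-\Delta$ in $P$.

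For an obstacle $\Omega\subset D$, let $u_\Omega(x,\mathbf e)=e^{\mathrm ik\mathbf e\cdot x}+u^{\rm s}_\Omega(x,\mathbf e)$ solve $(\Delta+k^2)u=0$ outside $\Omega\cup B$, with $u=0$ on $\partial\Omega\cup\partial B$ and $u^{\rm s}_\Omega$ radiating. Write $u_\Omega^\infty(\hat x,\mathbf e)$ for its far-field pattern, and set $U_\Omega(\hat x)=u^\infty_\Omega(\hat x,\mathbf d)$. Let $V_\Omega(\hat x,z)$ be the far-field pattern of the scattered wave for a point source at $z$. Reciprocity [5] gives
$$V_\Omega(\hat x,z)=c_d\,u_\Omega^{\rm s}(z,-\hat x),\qquad u^\infty_\Omega(\hat x,\mathbf e)=u^\infty_\Omega(-\mathbf e,-\hat x),\tag{2.1}$$
where $c_d\neq0$. Each $u^\infty_\Omega(\cdot,\mathbf e)$ is analytic. It is not identically zero, by Rellich's lemma and the boundary condition on $\partial B$.

The phaseless data and the misfit over $X\subset\mathbb S^{d-1}$ are
$$\mathcal G(\Omega)=\big(|U_\Omega|,|V_\Omega|,|U_\Omega+V_\Omega|\big),\qquad \mathcal M_X(\Omega,\Omega')=\sup_{X\times\partial P}|\mathcal G(\Omega)-\mathcal G(\Omega')|.$$
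We write $\mathcal M$ when $X=\mathbb S^{d-1}$.

### 2.2 Admissible obstacles

Let $\Omega(\mathbf a,\rho)=\{\mathbf a+r\omega:\ \omega\in\mathbb S^{d-1},\ 0\le r<e^{\rho(\omega)}\}$. Fix $R>0$ and $\beta\in(0,1)$.

**Definition 2.1.** The admissible class $\mathcal K$ consists of all $\Omega(\mathbf a,\rho)\subset D$ with
$$\|\rho\|_{C^{1,\beta}}\le R\quad(d=2),\qquad \|\rho\|_{C^{3,1}}\le R\quad(d=3).$$
The subclass $\mathcal K_N$ is obtained by requiring also that $\rho$ be a combination of harmonics of degree at most $N$. The centre $\mathbf a$ is free.

The class $\mathcal K$ is compact for the Hausdorff distance $d_{\rm H}$. For members with a common centre, $d_{\rm H}\asymp\|\rho-\rho'\|_{L^\infty}$.

A *box* is the family of obstacles whose centre lies in a given closed cube and whose coefficients, in the real orthonormal Fourier or spherical harmonic basis, are bounded in modulus by given positive weights. We denote by $\mathcal Q_q$ a box with the largest weights allowed in [9]. In two and three dimensions these are, respectively,
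$$w_m=\frac{c_0}{(1+|m|)^{2+q}},\qquad w_{\ell,m}=\frac{c_0}{(\ell+1)^{3/2+q}}\binom{\ell+|m|}{2|m|}^{-1/2}\frac{(|m|+1)^{1/4}}{\ell^2+m^2-\ell|m|+1}.$$

**Assumption 2.2.** The obstacles of $\mathcal Q_q$ lie in $D$, with $q>0$ if $d=2$ and $q>9/4$ if $d=3$. The constants $R,\beta$ are chosen so that their radial functions satisfy Definition 2.1.

Such a choice is possible. For $d=2$ take $\beta<q$. For $d=3$ the binomial coefficient is at least $\ell^2/2$ when $1\le|m|\le\ell-2$. Hence $\sum_mw_{\ell,m}\le C\ell^{-13/4-q}$, while $\|Y_{\ell,m}\|_{C^4}\le C\ell^{9/2}$.

### 2.3 Three standard tools

Fix $\Omega_0=\Omega(\mathbf a_0,\rho_0)\in\mathcal K$, with boundary $\Gamma$ and outward normal $\nu$. Put $\Omega_h=\Omega(\mathbf a_0,\rho_0+h)$. We identify functions on $\mathbb S^{d-1}$ and on $\Gamma$ by radial projection. If $\Omega\to\Omega_0$ in $\mathcal K$, the Arzelà–Ascoli and implicit function theorems show that eventually $\Omega=\Omega_h$. Here $h\to0$ in $C^1$, and $h$ stays bounded in the norm of Definition 2.1.

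*Domain perturbation.* Let $B_{\rm o}$ be a large ball and $E=B_{\rm o}\setminus\overline{\Omega_0\cup B}$. Let $\mathcal H$ consist of the functions in $H^1(E)$ vanishing on $\Gamma\cup\partial B$. As in [9], the scattering problem is given by the bilinear form
$$\mathfrak a(u,v)=\int_E(\nabla u\cdot\nabla v-k^2uv)+\langle\Lambda_{\rm o}u,v\rangle,$$
where $\Lambda_{\rm o}$ is the exterior Dirichlet-to-Neumann map on $\partial B_{\rm o}$. This form induces an isomorphism $\mathcal H\to\mathcal H'$. Pulling back by a bi-Lipschitz map $T$ that is the identity away from $\Gamma$ adds the term
$$\int_E\big(\det J_T\,J_T^{-1}J_T^{-\top}-I\big)\nabla u\cdot\nabla v-k^2(\det J_T-1)uv,\tag{2.2}$$
whose norm is $O(\|T-{\rm id}\|_{W^{1,\infty}})$. By a Neumann series, the fields away from $\Gamma$ depend analytically on small $h\in C^1$. By compactness, $\mathcal G$ is continuous on $\mathcal K$, and on this class
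$$\mathcal M\big(\Omega(\mathbf a,\rho),\Omega(\mathbf a,\rho')\big)\le C\|\rho-\rho'\|_{C^1}.\tag{2.3}$$

*Analytic Cauchy data.* Suppose that $\Gamma$ and a function $\gamma$ on $\Gamma$ are analytic. The Cauchy–Kovalevskaya theorem gives a solution $\phi_\gamma$ of the Helmholtz equation in a two-sided neighbourhood of $\Gamma$, with $\phi_\gamma=0$ and $\partial_\nu\phi_\gamma=\gamma$ on $\Gamma$. The total fields of $\Omega_0$ also continue analytically across $\Gamma$ [17].

*Propagation of smallness* (see, e.g., [21]). Let $O\subset\mathbb R^n$ be open and connected. Consider functions $Z$ that extend holomorphically, with locally uniform bounds, to a fixed complex neighbourhood of $O$. For every ball $O_0\Subset O$ and compact $K\subset O$ there are $C$ and $\theta\in(0,1)$ such that
$$\|Z\|_{C^1(K)}:=\sup_K(|Z|+|\nabla Z|)\le C\|Z\|_{L^\infty(O_0)}^\theta.\tag{2.4}$$
This applies to locally bounded families of Helmholtz solutions and to their restrictions to hyperplanes.

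## 3 A Hölder lower bound at analytic obstacles

In this section $\Gamma$ is analytic, and $\|h\|_t=\|(1-\Delta_\Gamma)^{t/2}h\|_{L^2(\Gamma)}$. The argument has four steps.

- **Step 1.** We recover the phased field near $\Gamma$ from the data with a Hölder modulus (Lemma 3.3).
- **Step 2.** We form functionals of finitely many such fields whose first shape variation vanishes (Lemmas 3.4 and 3.5).
- **Step 3.** We show that their second variations are elliptic, so that they measure negative Sobolev norms of $h$ (Proposition 3.1).
- **Step 4.** We pass to a global estimate by compactness (Theorem 3.1).

### 3.1 Recovery of the phase

Put $W_\Omega(\hat x,z)=\overline{U_\Omega(\hat x)}V_\Omega(\hat x,z)$. By (2.1), this is a radiating solution in $z$ outside $\Omega\cup B$. It satisfies
$$2\Re W=|U+V|^2-|U|^2-|V|^2,\qquad(\Im W)^2=|U|^2|V|^2-(\Re W)^2,\tag{3.1}$$
$$W_\Omega(\hat x,z)=-c_d\,\overline{U_\Omega(\hat x)}\,e^{-\mathrm ik\hat x\cdot z},\qquad z\in\partial\Omega\cup\partial B.\tag{3.2}$$
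The next lemma is the uniqueness theorem of [22]. We include a proof for our class.

**Lemma 3.1.** *If $\Omega,\Omega'\in\mathcal K$ and $\mathcal M(\Omega,\Omega')=0$, then $\Omega=\Omega'$.*

*Proof.* Fix $\hat x$ and let $Z=W_\Omega-W_{\Omega'}$. By (3.1), $\Re Z$ vanishes on $\partial P$. It then vanishes in $P$ by Assumption 2.1, and outside $\overline{D\cup B}$ by analyticity. A radiating solution with zero real part has zero far field, so $Z=0$ there. Now (3.2) on $\partial B$ gives $U_\Omega(\hat x)=U_{\Omega'}(\hat x)$.

By (2.1), the two scattered fields agree for the infinitely many incident directions $-\hat x$ with $U_\Omega(\hat x)\ne0$. Schiffer's theorem [5, Theorem 5.1] gives $\Omega=\Omega'$. Its proof applies here because the total fields are locally $H^1$ and continuous up to the boundary. ∎

Call a direction $\hat x$ *good* if $\Im W_{\Omega_0}(\hat x,\cdot)$ does not vanish identically on any face of $P$. In particular, $U_{\Omega_0}(\hat x)\neq0$ for good $\hat x$.

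**Lemma 3.2.** *The good directions are dense in $\mathbb S^{d-1}$.*

*Proof.* By analyticity in $\hat x$, it suffices to exclude that $\Im W_{\Omega_0}=0$ on $\mathbb S^{d-1}\times F$ for a face $F$. Suppose this holds. Take a line $z_0+r\mathbf e$ in the hyperplane of $F$ through a relatively interior point $z_0$. The identity persists along the line in both directions until it meets $\partial\Omega_0\cup\partial B$.

If a half-line, say $r>0$, misses both obstacles, let $r\to\infty$. The oscillating factor $e^{\mathrm ikr}$ and (2.1) give $\overline{U_{\Omega_0}(\hat x)}\,u_{\Omega_0}^\infty(\hat x,-\mathbf e)=0$ for all $\hat x$. This is impossible for two nonzero analytic functions.

Otherwise the identity holds at two distinct boundary points $z_\pm$. By (3.2), $e^{\mathrm ik\hat x\cdot(z_+-z_-)}$ is then real for all $\hat x$, which is also impossible. ∎

**Lemma 3.3.** *Let $\hat x$ be good, and let $\Sigma\subset\mathbb R^d\setminus\overline{\Omega_0\cup B}$ be compact. There are $C$ and $\theta\in(0,1)$ such that, for $h,h'$ small in $C^1$,*
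$$\|u_{\Omega_h}(\cdot,-\hat x)-u_{\Omega_{h'}}(\cdot,-\hat x)\|_{C^1(\Sigma)}\le C\mathcal M_{\{\hat x\}}(\Omega_h,\Omega_{h'})^\theta.$$

*Proof.* Let $\delta$ be the misfit on the right, mark the quantities for $h'$ by a prime, and put $Z=W-W'$. The exponent $\theta$ may decrease from line to line. By (3.1),
$$|\Re Z|+|\Im Z|\,|\Im(W+W')|\le C\delta\quad\text{on }\partial P.$$
Since $\hat x$ is good and $h,h'$ are small, each face contains a fixed relatively open patch on which $|\Im(W+W')|\ge c$. There $|Z|\le C\delta$. Applying (2.4) within each face gives $|Z|\le C\delta^\theta$ on $\partial P$.

Subtract from $Z$ the harmonic function in $P$ with the same boundary values. The maximum principle and Assumption 2.1 give $\|Z\|_{L^2(P)}\le C\delta^\theta$. Now use interior estimates and apply (2.4) outside $B$ and a slight dilate of $\Omega_0$. This bounds $Z$ by $C\delta^\theta$ in $C^1(\Sigma\cup\Sigma_B)$, where $\Sigma_B$ is a fixed sphere closely surrounding $B$.

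Let $\phi$ solve the Helmholtz equation near $\partial B$, with $\phi=0$ and $\partial_\nu\phi=e^{\mathrm ik\hat x\cdot z}$ on $\partial B$. Green's formula and (3.2) give
$$\int_{\Sigma_B}(Z\partial_\nu\phi-\phi\,\partial_\nu Z)=-c_d\,|\partial B|\,\overline{(U-U')}.$$
Thus $|U-U'|\le C\delta^\theta$. Finally, $\overline U(V-V')=Z-\overline{(U-U')}V'$ and $|U|\ge c$, so (2.1) proves the claim. ∎

### 3.2 Functionals with vanishing first variation

**Lemma 3.4.** *The functions $\partial_\nu u_{\Omega_0}(\cdot,-\hat x)|_\Gamma$, with $\hat x$ good, span a dense subspace of $C^\infty(\Gamma)$.*

*Proof.* Let a distribution $\Theta$ annihilate them. By Lemma 3.2 and continuity, it annihilates the corresponding functions for all $\hat x$. Let $G$ be the radiating Dirichlet Green function outside $\Omega_0\cup B$. The radiating solution $x\mapsto\langle\Theta,\partial_\nu G(x,\cdot)\rangle$ has zero far field by reciprocity, so it vanishes.

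Let $\gamma$ be analytic, and let $\chi$ be a cutoff equal to one near $\Gamma$ and supported in the domain of $\phi_\gamma$. Outside the obstacles, $\chi\phi_\gamma=\int G(x,\cdot)f(x)\,\mathrm dx$ with $f$ smooth and supported away from them. Hence $\langle\Theta,\gamma\rangle=0$. Analytic functions are dense, so $\Theta=0$. ∎

By Lemma 3.4 and the compactness of $\Gamma$, there is a finite set $X_0=\{\hat x_1,\dots,\hat x_Q\}$ of good directions with the following property. For
$$u_j=u_{\Omega_0}(\cdot,-\hat x_j),\qquad g_j=\partial_\nu u_j|_\Gamma,$$
the Taylor polynomials of order four of $g_1,\dots,g_Q$ span all such polynomials at every point of $\Gamma$. In particular, the $g_j$ have no common zero.

For $i=1,2$ and $p\in\Gamma$, let $\boldsymbol\gamma^i(p)\in\mathbb C^Q$ be the vector of least norm such that
$$\sum_j\gamma^i_j(p)\,g_j(y)=|p-y|^{2i}+O(|p-y|^5),\qquad y\in\Gamma.\tag{3.3}$$
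In an analytic chart this is a linear system $A(p)\boldsymbol\gamma=b(p)$ with $A(p)$ surjective. Its least-norm solution $A^*(AA^*)^{-1}b$ is analytic in $p$.

For any analytic $\boldsymbol\gamma:\Gamma\to\mathbb C^Q$, put $\phi_j=\phi_{\gamma_j}$ and $u_j^h=u_{\Omega_h}(\cdot,-\hat x_j)$. Let $\Sigma$ be a slight outward dilate of $\Gamma$ about $\mathbf a_0$, lying in a collar where all $\phi_j$ are defined. For small $h$ define
$$M_{\boldsymbol\gamma}(h)=\sum_j\int_\Sigma\big(\phi_j\,\partial_\nu u_j^h-u_j^h\,\partial_\nu\phi_j\big).\tag{3.4}$$
By Green's formula, this does not depend on $\Sigma$, and $M_{\boldsymbol\gamma}(0)=0$.

Let $\mu(p)=(p-\mathbf a_0)\cdot\nu(p)>0$. Let $\Lambda f=-\partial_\nu v|_\Gamma$, where $v$ is the radiating solution equal to $f$ on $\Gamma$ and to zero on $\partial B$. All pairings below are bilinear.

**Lemma 3.5.** *Let $\psi=\sum_j\gamma_jg_j$. For $h$ small in $C^1$,*
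$$M_{\boldsymbol\gamma}(h)=\int_\Gamma\psi\mu h+O(\|h\|_{1/2}^2).\tag{3.5}$$
*If $\psi\equiv0$, then*
$$M_{\boldsymbol\gamma}(h)=\sum_j\langle\Lambda(g_j\mu h),\gamma_j\mu h\rangle+O(\|h\|_{C^1}\|h\|_{1/2}^2).\tag{3.6}$$

*Proof.* Let $\Gamma_h=\partial\Omega_h$, and let $\Lambda_h$ be the analogue of $\Lambda$ on $\Gamma_h$. The radiating solution $u_j^h-u_j$ equals $-u_j$ on $\Gamma_h$ and vanishes on $\partial B$. Green's formula therefore gives the exact identity
$$M_{\boldsymbol\gamma}(h)=\sum_j\langle\partial_\nu u_j^h,\phi_j\rangle_{\Gamma_h}=\sum_j\int_{\Gamma_h}\phi_j\partial_\nu u_j+\sum_j\langle\Lambda_hu_j,\phi_j\rangle_{\Gamma_h}.\tag{3.7}$$

Put $x(p,t)=\mathbf a_0+e^t(p-\mathbf a_0)$ and $b=\sum_j(\nabla\phi_j\cdot\nabla u_j-k^2\phi_ju_j)$. By the divergence theorem, the first sum on the right of (3.7) equals
$$\int_\Gamma\mu(p)\int_0^{h(p)}b(x(p,t))\,e^{td}\,\mathrm dt\,\mathrm ds(p).$$
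On $\Gamma$ we have $b=\psi$, so this is $\int_\Gamma\psi\mu h+O(\|h\|_0^2)$. A Helmholtz solution $v$ vanishing on $\Gamma$ satisfies $\partial_\nu^2v=-H\partial_\nu v$ there, where $H$ is the sum of the principal curvatures. Hence $\partial_\nu b=-2H\psi$. If $\psi\equiv0$, then $b(x(p,t))=O(t^2)$, and the integral is $O(\|h\|_{L^\infty}\|h\|_0^2)$.

For the second sum, pull back by $p\mapsto x(p,h(p))$. By (2.2), the form of $\Lambda_h$ differs from that of $\Lambda$ by $O(\|h\|_{C^1})$ on $H^{1/2}\times H^{1/2}$. The pulled-back traces of $u_j$ and $\phi_j$ are $(g_j\mu+r_j)h$ and $(\gamma_j\mu+r_j')h$, with $\|r_j\|_{C^1}+\|r_j'\|_{C^1}\le C\|h\|_{C^1}$. Since $C^1$ functions are multipliers on $H^{1/2}$, the second sum equals the right-hand side of (3.6) for every $\boldsymbol\gamma$. Both claims follow. ∎

### 3.3 The second variation

By (3.3), $\psi\equiv0$ for $\boldsymbol\gamma^1$ and $\boldsymbol\gamma^2$. Define
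$$\Pi_i\eta=\sum_j\gamma_j^i\,\Lambda(g_j\eta),\qquad m_i=\begin{cases}i+\frac12,&d=2,\\ i-\frac12,&d=3.\end{cases}$$

**Lemma 3.6.** *For $i=1,2$, $\Pi_i$ is a classical pseudodifferential operator of order $-2m_i$. Its principal symbol is $\pi_i|\xi|^{-2m_i}$, where $\pi_i$ is a nonzero real constant.*

*Proof.* The operator $\Lambda$ is classical of order one with principal symbol $|\xi|$. Its full symbol $\lambda$ is obtained by factorizing the equation near $\Gamma$ [15]. By the composition formula, $\Pi_i$ has the symbol
$$\sum_\sigma\frac1{\sigma!}\,\partial_\xi^\sigma\lambda(p,\xi)\sum_j\gamma_j^i(p)\,(-\mathrm i\partial)^\sigma g_j(p).$$
Choose coordinates in which the metric at $p$ is Euclidean. By (3.3), the terms with $|\sigma|<2i$ vanish, and those with $|\sigma|=2i$ add up to $(-\Delta_\xi)^i\lambda$.

If $d=3$, then $\xi\in\mathbb R^2$, and
$$-\Delta_\xi|\xi|=-|\xi|^{-1},\qquad\Delta_\xi^2|\xi|=|\xi|^{-3}.$$
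All other terms have lower order, which proves the claim.

If $d=2$, extend the arclength parametrization of $\Gamma$ holomorphically. This gives conformal coordinates $(s,\tau)$, with $\tau>0$ outside $\Omega_0$, in which the equation reads
$$(\partial_\tau^2+\partial_s^2+k^2J)v=0,\qquad J(s,0)=1.\tag{3.8}$$
Modulo smoothing operators, the factorization $(\partial_\tau-A)(\partial_\tau+A)$ requires $A^2-\partial_\tau A=-\partial_s^2-k^2J$, and $\Lambda=A|_{\tau=0}$. Comparing the terms of orders two, one and zero gives
$$\lambda(s,\xi)=|\xi|-\frac{k^2}{2|\xi|}+\text{terms of order at most }-2.$$
In one variable, all derivatives of $|\xi|$ of order at least two vanish for $\xi\ne0$. The leading term of the symbol of $\Pi_i$ is therefore
$$(-\partial_\xi^2)^i\Big(-\frac{k^2}{2|\xi|}\Big)=(-1)^{i+1}\frac{(2i)!\,k^2}{2}\,|\xi|^{-2i-1}.\qquad∎$$

**Remark 3.1.** In the plane the effect is proportional to $k^2$ and disappears for the Laplace equation. This is consistent with the explicit exponentially unstable planar cavities of [2].

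**Proposition 3.1.** *There are $\theta\in(0,1)$ and real functionals $E_1,E_2$, defined for $h$ small in $C^1$, with the following properties.*

*(i) $|E_i(h)-E_i(h')|\le C\mathcal M_{X_0}(\Omega_h,\Omega_{h'})^\theta$.*

*(ii) For every $R'>0$ there is $\varepsilon>0$ such that*
$$E_i(h)\asymp\|h\|_{-m_i}^2\qquad\text{if }\|h\|_{C^1}\le\varepsilon\text{ and }\|h\|_8\le R'.$$
*For $d=3$ and $i=1$, the last condition may be replaced by $\|h\|_{C^{3,1}}\le R'$.*

*The exponent $\theta$ depends only on $\Omega_0$ with its centre, and on $B,P,k,\mathbf d$.*

*Proof.* Let $\psi_1,\psi_2,\dots$ be real orthonormal eigenfunctions of $-\Delta_\Gamma$, ordered by eigenvalue. They are analytic. By Lemma 3.6, there are $n_0$ and $C_0$ such that, for real $\eta$ and $i=1,2$,
$$\Big|\pi_i^{-1}\langle\Pi_i\eta,\eta\rangle-\|\eta\|_{-m_i}^2\Big|\le C\|\eta\|_{-m_i-1/2}^2\le\frac12\|\eta\|_{-m_i}^2+C_0\sum_{n\le n_0}\Big|\int_\Gamma\psi_n\eta\Big|^2.\tag{3.9}$$
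Put $\gamma_j^{[n]}=\psi_n\overline{g_j}/\sum_l|g_l|^2$, so that $\sum_j\gamma_j^{[n]}g_j=\psi_n$. Fix one surface $\Sigma$, inside a tubular neighbourhood of $\Gamma$, that serves for the finitely many vectors $\boldsymbol\gamma^i$ and $\boldsymbol\gamma^{[n]}$. Define
$$E_i(h)=\pi_i^{-1}\Re M_{\boldsymbol\gamma^i}(h)+C_0\sum_{n\le n_0}|M_{\boldsymbol\gamma^{[n]}}(h)|^2.$$
Property (i) follows from (3.4) and Lemma 3.3.

Set $\mathcal R=\|h\|_{C^1}\|h\|_{1/2}^2$. Lemma 3.5 and (3.9) with $\eta=\mu h$ give
$$c\|h\|_{-m_i}^2-C\mathcal R\le E_i(h)\le C\|h\|_{-m_i}^2+C\mathcal R.$$
It remains to bound $\mathcal R$ by a power of $\|h\|_{-m_i}$ greater than two.

Suppose $\|h\|_8\le R'$. Interpolation gives $\|h\|_t\le C\|h\|_{-m_i}^{(8-t)/(8+m_i)}$ for $-m_i\le t\le8$. Let $r=(2d+3)/4$, so that $H^r(\Gamma)\subset C^1(\Gamma)$. Then
$$\mathcal R\le C\|h\|_{-m_i}^{(23-r)/(8+m_i)}.$$
The exponent exceeds two because $r+2m_i\le27/4<7$.

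Suppose instead that $d=3$, $i=1$ and $\|h\|_{C^{3,1}}\le R'$. Interpolation with $H^4$ gives $\|h\|_{1/2}\le C\|h\|_{-1/2}^{7/9}$ and $\|h\|_0\le C\|h\|_{-1/2}^{8/9}$. The Gagliardo–Nirenberg inequality gives
$$\|h\|_{C^1}\le C\|h\|_0^{3/5}\|h\|_{C^{3,1}}^{2/5}\le C\|h\|_{-1/2}^{8/15}.\tag{3.10}$$
Since $14/9+8/15>2$, the proof is complete. ∎

### 3.4 The stability estimate

**Theorem 3.1.** *Let Assumption 2.1 hold, and let $\Omega_0\in\mathcal K$ have analytic boundary. There are $\alpha\in(0,1)$, $C>0$ and a finite set $X\subset\mathbb S^{d-1}$ such that*
$$d_{\rm H}(\Omega,\Omega_0)\le C\mathcal M_X(\Omega,\Omega_0)^\alpha\qquad\text{for all }\Omega\in\mathcal K.$$
*The exponent $\alpha$ does not depend on the a priori constants $R$ and $\beta$.*

*Proof.* Take $\alpha=\theta/8$, where $\theta$ is the exponent of Lemma 3.3 for $X_0$ and the surface $\Sigma$ fixed above.

First let $d_{\rm H}(\Omega,\Omega_0)<\varepsilon_0$ with $\varepsilon_0$ small, so that $\Omega=\Omega_h$. For $d=3$, Proposition 3.1 with $h'=0$ gives $\|h\|_{-1/2}^2\le C\mathcal M_{X_0}^\theta$, and (3.10) yields the estimate. For $d=2$, it follows from Lemma 3.3 and Proposition A.1 in the appendix.

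The remaining obstacles form a compact set. By Lemma 3.1, each is distinguished from $\Omega_0$ by the data in some direction, and by continuity so are its neighbours. Hence finitely many directions, added to $X_0$, give $\mathcal M_X(\Omega,\Omega_0)\ge c$ on this set. ∎

## 4 Limits of finite-mode surrogates

### 4.1 The best attainable residual

For an obstacle $\Omega^*$, define
$$r_N(\Omega^*)=\inf_{\Omega\in\mathcal K_N}\mathcal M(\Omega,\Omega^*).$$
The competitor may have any centre and need not lie in the box $\mathcal Q_q$. Since $m_2=m_1+1$, the ratio $E_1/E_2$ measures the squared frequency of a perturbation. The next lemma bounds this frequency for obstacles of degree $N$.

**Lemma 4.1.** *Let $\Gamma$ be analytic and $N$ large. If $\Omega\in\mathcal K_N$ and $d_{\rm H}(\Omega,\Omega_0)\le N^{-9}$, then $\Omega=\Omega_h$ with*
$$\|h\|_8\le C,\qquad\|h\|_{-m_1}\le CN\|h\|_{-m_2}+Ce^{-cN}.$$

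*Proof.* Write $\Omega=\Omega(\mathbf a,\rho)$ with $\rho$ of degree at most $N$. The a priori bound gives $(x-\mathbf a)\cdot\nu\ge c$ on $\partial\Omega$. Since $\partial\Omega$ is $C^1$-close to $\Gamma$, the same holds on $\Gamma$ with $c/2$. The centres with this property form a compact set. For them $\Omega_0=\Omega(\mathbf a,\rho_{\mathbf a})$, where $\rho_{\mathbf a}$ is analytic uniformly in $\mathbf a$. Thus $\rho_{\mathbf a}$ is within $Ce^{-cN}$, in $C^8$, of a function of degree $N$.

Put $f=\rho-\rho_{\mathbf a}$, so that $\|f\|_{L^\infty}\le CN^{-9}$. Bernstein's inequalities give
$$\|f\|_{C^8}\le C/N,\qquad\|f\|_{H^1}\le CN\|f\|_{L^2}+Ce^{-cN}.\tag{4.1}$$

To change the centre, use the defining function $\Psi(x)=\log|x-\mathbf a_0|-\rho_0\big(\frac{x-\mathbf a_0}{|x-\mathbf a_0|}\big)$ of $\Gamma$. Let $\omega'$ be the direction of $\mathbf a+e^{\rho(\omega)}\omega$ as seen from $\mathbf a_0$. Then
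$$h(\omega')=\Psi\big(\mathbf a+e^{\rho_{\mathbf a}(\omega)+f(\omega)}\omega\big)=f(\omega)\,p(\omega,f(\omega)),$$
where $p$ is uniformly smooth and bounded below by a positive constant. The map $\omega\mapsto\omega'$ and its inverse are bounded in $C^8$. Hence $h$ also satisfies (4.1).

If $\|h\|_0\le e^{-cN}$, the claim follows at once. Otherwise $\|h\|_1\le CN\|h\|_0$. Since $t\mapsto\log\|h\|_t$ is convex, $\|h\|_{-m_1}/\|h\|_{-m_2}\le\|h\|_1/\|h\|_0\le CN$. ∎

Let $Y_J$ denote the $L^2$-normalized function $\cos J\varphi$ if $d=2$, and the normalized zonal harmonic of degree $J$ if $d=3$.

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold, and let $\Omega_0=\Omega(\mathbf a_0,\rho_0)\in\mathcal Q_q$ have finitely many nonzero coefficients. There are $A>0$, $L\in\mathbb N$ and $\kappa_0>0$ such that, for all large $N$, the obstacle*
$$\Omega_N^*=\Omega\big(\mathbf a_0,\rho_0+N^{-A}Y_{LN}\big)$$
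*belongs to $\mathcal Q_q$ and satisfies $r_N(\Omega_N^*)\ge N^{-\kappa_0(1+q)}$. The constant $\kappa_0$ depends only on $\mathbf a_0,\rho_0,B,P,k,\mathbf d$. In particular, taking $\rho_0=0$,*
$$N^{-\kappa_0(1+q)}\le\sup_{\Omega^*\in\mathcal Q_q}r_N(\Omega^*)\le CN^{-q}\qquad\text{for all large }N.$$

*Proof.* The upper bound follows by truncating the expansion and applying (2.3).

For the lower bound, set
$$A=q+4+10/\alpha,\qquad\kappa=(2A+6)/\theta,\qquad h^*=N^{-A}Y_{LN}.$$
Then $\kappa\le\kappa_0(1+q)$ with $\kappa_0$ depending only on $\theta$. We choose $L$ below and take $N$ large depending on $L$. The constants $C$ do not depend on $L$.

The weight of $Y_J$ is at least $cJ^{-q-7/2}$, so $\Omega_N^*\in\mathcal Q_q$. Moreover, $\|h^*\|_8\le1$ and $\|h^*\|_{C^1}\le N^{2-A}$. Proposition 3.1(ii) gives
$$E_i(h^*)\asymp N^{-2A}(LN)^{-2m_i},\qquad i=1,2.\tag{4.2}$$

Suppose that some $\Omega\in\mathcal K_N$ has $\mathcal M(\Omega,\Omega_N^*)\le N^{-\kappa}$. By (2.3), $\mathcal M(\Omega,\Omega_0)\le CN^{2-A}$. Theorem 3.1 then gives $d_{\rm H}(\Omega,\Omega_0)\le CN^{-10}$. By Lemma 4.1 and Proposition 3.1(ii), $\Omega=\Omega_h$ with
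$$E_1(h)\le CN^2E_2(h)+Ce^{-cN}.$$
Proposition 3.1(i) transfers this inequality to $h^*$. Using (4.2), we get
$$E_1(h^*)\le CN^2E_2(h^*)+CN^{2-\kappa\theta}\le CL^{-2}E_1(h^*)+CN^{-2A-4}.$$
Fix $L$ so that $CL^{-2}\le1/2$. Then $(LN)^{-2m_1}\le CN^{-4}$. Since $2m_1\le3$, this is false for large $N$. ∎

The obstruction also occurs for a single obstacle.

**Corollary 4.1.** *Let Assumptions 2.1 and 2.2 hold, and let $\kappa_N\to\infty$ arbitrarily slowly. There is $\Omega^*\in\mathcal Q_q$ with $r_N(\Omega^*)>N^{-\kappa_N}$ for infinitely many $N$. The parameters of such obstacles form a residual subset of the box in the product topology.*

*Proof.* For each $N_0$, the set of parameters with $r_N\le N^{-\kappa_N}$ for all $N\ge N_0$ is closed. Finitely supported parameters are dense. By Theorem 4.1, each of them is a limit of parameters outside this set. So the set is nowhere dense, and Baire's theorem applies. ∎

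**Remark 4.1 (Consequences for surrogates).** Let a neural network, or any other surrogate, approximate $\mathcal G$ on a subset of $\mathcal K_N$ with uniform error at most $\delta$.

Its residual on the exact data of $\Omega_N^*$ is at least $N^{-\kappa_0(1+q)}-\delta$ at every parameter value. To fit all data from $\mathcal Q_q$ within a small tolerance $\delta$, it therefore needs
$$N\ge(2\delta)^{-1/(\kappa_0(1+q))}.$$
A degree that is polylogarithmic in $1/\delta$ does not suffice.

Conversely, suppose its domain contains a fixed true obstacle $\Omega_0$ of finite degree, and that the noise is at most $\delta$. Any obstacle with surrogate residual at most $2\delta$ has $\mathcal M(\Omega,\Omega_0)\le4\delta$. By Theorem 3.1 it lies within $C\delta^\alpha$ of $\Omega_0$, with $C$ and $\alpha$ independent of $N$.

### 4.2 The role of analyticity

We now give an almost-everywhere version of the counting argument of [7, 16].

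**Proposition 4.1.** *Consider a box whose obstacles and radial functions satisfy Definition 2.1, with weights rearranged as $w_1^*\ge w_2^*\ge\cdots$. Fix the centre, and draw the coefficients of $\Omega_0$ independently and uniformly. Almost surely, for every sufficiently small $\delta$ there is $\Omega$ in the box with*
$$\mathcal M(\Omega,\Omega_0)\le\delta,\qquad d_{\rm H}(\Omega,\Omega_0)\ge c\,w_J^*,\qquad J=\lceil C|\log\delta|^{2d-1}\rceil.$$

*Proof.* The functions $U_\Omega$ and $V_\Omega$ are analytic in $(\hat x,z)$, uniformly over $\mathcal K$. Cover $\mathbb S^{d-1}\times\partial P$ by finitely many patches. On each, approximate them within $c2^{-n}$ by Taylor polynomials of degree $O(n)$ in $2d-2$ variables, with coefficients rounded to $O(n)$ bits. This partitions the box into at most $2^{K_n}$ Borel cells of $\mathcal M$-diameter at most $2^{-n}$, where $K_n=\lceil Cn^{2d-1}\rceil$.

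Put $J_n=K_n+n$. Call a cell thin if each of the $J_n$ coordinates of largest weight varies by at most $w_{J_n}^*$ on it. A thin cell has probability at most $2^{-J_n}$, so all thin cells together have probability at most $2^{-n}$. By the Borel–Cantelli lemma, almost surely the cell of $\Omega_0$ is not thin for all large $n$. It then contains an obstacle with a coefficient differing from that of $\Omega_0$ by at least $w_{J_n}^*/2$. ∎

For $\mathcal Q_q$ we have $w_J^*\ge cJ^{-q-7/2}$, so stability at almost every obstacle is at best logarithmic. If instead the harmonics of degree $\ell$ have weight $c_0\exp(-\ell^{1/6})$, all obstacles are $C^\infty$, and the distance above is at least $c\exp(-C|\log\delta|^{5/6})$. Hence Theorem 3.1 fails if analyticity is weakened to $C^\infty$ smoothness.

**Remark 4.2 (The exponent).** At a finite-degree obstacle of $\mathcal Q_q$, Theorem 3.1 cannot hold with $\alpha>1/2$. The first shape derivatives of $U$ and $V$ are integrals of $h$ against uniformly smooth functions [13]. For $h=J^{-m}Y_J$ with $m$ large, they are $O(J^{-2m})$, and the quadratic remainder is $O(\|h\|_{C^1}^2)=O(J^{3-2m})$. Since $d_{\rm H}\ge cJ^{-m}$, letting $J\to\infty$ gives $\alpha\le m/(2m-3)$. Now let $m\to\infty$.

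## 5 Conclusion

Small-scale roughness of a sound-soft boundary leaves an algebraically large trace in the phaseless data with a reference ball. This trace is absent from linearized analyses of resolution such as [3]. Under the stated a priori bounds, it makes the inverse problem Hölder stable at analytic obstacles. It also prevents finite-mode shape models, and accurate surrogates of them, from fitting all data of the class in [9] at a superalgebraic rate.

Several questions remain. The exponents $\alpha$ and $\kappa_0$ come from analytic continuation, and we have not determined their optimal values. The proofs assume a homogeneous medium and, in three dimensions, $q>9/4$. They also use sources on all of $\partial P$, as in the uniqueness theorem underlying [9], so they do not cover its numerical experiments with a single source.

## Appendix A. Planar competitors of class $C^{1,\beta}$

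Let $d=2$ and let $\Gamma$ be analytic. Keep $u_j$, $g_j$ and $\Sigma$ from Section 3, and put $\gamma_j=\gamma_j^1$ and $\phi_j=\phi_{\gamma_j}$. Write
$$u_j^\Omega=u_\Omega(\cdot,-\hat x_j),\qquad\delta(\Omega)=\sum_j\|u_j^\Omega-u_j\|_{C^1(\Sigma)}.$$

**Proposition A.1.** *For $\Omega\in\mathcal K$ close to $\Omega_0$, we have $d_{\rm H}(\Omega,\Omega_0)^8\le C\delta(\Omega)$.*

*Proof.* **Step 1: conformal parametrization.** Let $S$ be the open shell between $\Gamma$ and $\Sigma$, and let $t=\operatorname{dist}(\cdot,\Gamma)$. Let $\Phi$ and $\Phi_0$ map $\{|\zeta|>1\}$ conformally onto the exteriors of $\Omega$ and $\Omega_0$, fixing infinity with positive derivative there. Set
$$f=\Phi\circ\Phi_0^{-1}-{\rm id},\qquad\varepsilon=\|f\|_{C^1(\overline S)},\qquad[f]^2=\int_St^4(|f'|^2+|f|^2).$$

We have $\varepsilon\to0$ as $\Omega\to\Omega_0$ in $\mathcal K$. Indeed, boundary Schauder estimates [10, Section 8.11] for $\log|\Phi^{-1}|$ bound $\Phi^{-1}$ in $C^{1,\beta}$ up to the boundary, uniformly on bounded sets. Carathéodory's theorem gives interior convergence to $\Phi_0^{-1}$, whose derivative does not vanish up to $\Gamma$. Equicontinuity then gives $C^1$ convergence of $\Phi$.

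Write $\Phi-\Phi_0=\zeta\Phi_0'(\zeta)\sum_{m\ge0}a_m\zeta^{-m}$, where $a_0$ is real. On the boundary, $f\cdot\nu=|\Phi_0'|\,\Re\sum_ma_m\zeta^{-m}$. Parseval's identity gives
$$[f]^2\asymp\int_St^2|f|^2\asymp\sum_m(1+m)^{-3}|a_m|^2\asymp\|f\cdot\nu\|_{-3/2}^2.\tag{A.1}$$

For $p\in\Gamma$, apply the mean value inequality on the disc of radius $r/2$ about $p+r\nu$. Since $|f'|\le1$, it gives $|f(p)|\le r+Cr^{-3}[f]$. Hence $d_{\rm H}(\Omega,\Omega_0)\le C[f]^{1/4}$, and it suffices to prove
$$[f]^2\le C\delta(\Omega).\tag{A.2}$$

**Step 2: the perturbed form.** Take a smooth cutoff $\chi$ that equals one on $S_1=\{x\in S:t<t_1\}$ and vanishes near and beyond $\Sigma$. For small $\varepsilon$, the map $T={\rm id}+\chi f$ sends the exterior of $\Omega_0$ onto that of $\Omega$. Denote the form (2.2) by $\mathfrak b_f=\mathfrak b_f^1+\mathfrak b_f^2$, where $\mathfrak b_f^1$ is its real-linear part in $f$.

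On $S_1$ the map $T$ is conformal, so the integrands of $\mathfrak b_f^1$ and $\mathfrak b_f^2$ there are
$$-2k^2(\Re f')\,uv\qquad\text{and}\qquad-k^2|f'|^2uv.$$
On the rest of the support of $\chi$ in $S$, we have $|f|+|f'|\le C[f]$. Let $u$ be smooth and vanish on $\Gamma$. Hardy's inequality gives, for $v\in H^1(S)$ vanishing on $\Gamma$,
$$|\mathfrak b_f^1(u,v)|\le C_u[f]\,\|v\|_{H^1},\qquad|\mathfrak b_f^2(u,v)|\le C_u\varepsilon[f]\,\|v\|_{H^1}.\tag{A.3}$$
The difference $e_j=u_j^\Omega\circ T-u_j$ solves $\mathfrak a(e_j,v)=-\mathfrak b_f(u_j+e_j,v)$. Therefore
$$\|e_j\|_{H^1}\le C[f],\qquad\mathfrak a(e_j,v)=-\mathfrak b_f^1(u_j,v)+O(\varepsilon[f]\,\|v\|_{H^1}).\tag{A.4}$$

Let $\phi$ be a Helmholtz solution, smooth on $\overline S$ and vanishing on $\Gamma$. With $\mathbf v=\chi f$, the integrand of $\mathfrak b_f^1(u_j,\phi)$ is the divergence of
$$\mathbf v\,(\nabla u_j\cdot\nabla\phi-k^2u_j\phi)-(\mathbf v\cdot\nabla u_j)\nabla\phi-(\mathbf v\cdot\nabla\phi)\nabla u_j.$$
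Green's formula thus yields
$$\begin{aligned}\int_\Sigma(\phi\,\partial_\nu u_j^\Omega-u_j^\Omega\partial_\nu\phi)&=\mathfrak b_f(u_j+e_j,\phi)\\&=\int_\Gamma g_j\,\partial_\nu\phi\;f\cdot\nu+\mathfrak b_f^2(u_j,\phi)+\mathfrak b_f(e_j,\phi).\end{aligned}\tag{A.5}$$
The left-hand side is $O(\delta(\Omega))$.

**Step 3: concentration at the boundary.** Suppose (A.2) fails. Then there are $\Omega_n\to\Omega_0$ with $f_n\ne0$ and $\delta(\Omega_n)=o([f_n]^2)$. Put $F_n=f_n/[f_n]$.

Take for $\phi$ any plane-wave total field of $\Omega_0$, and divide (A.5) by $[f_n]$. By (A.3) and (A.4), $\int_\Gamma g_j\,\partial_\nu\phi\,F_n\cdot\nu\to0$. The $g_j$ have no common zero, so Lemma 3.4 and (A.1) give $F_n\cdot\nu\rightharpoonup0$ in $H^{-3/2}(\Gamma)$. Each coefficient $a_m$ of $F_n$ therefore tends to zero. It follows that $F_n\to0$, with all derivatives, on compact subsets of $\mathbb R^2\setminus\overline{\Omega_0}$. Together with (A.1), this shows
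$$\int_St^5|F_n'|^2\to0,\qquad\int_{S_1}t^4|F_n'|^2\to1.\tag{A.6}$$

**Step 4: the quadratic terms.** Now take $\phi=\phi_j$ in (A.5), sum over $j$, and divide by $[f_n]^2$. The left-hand side tends to zero, and the integrals over $\Gamma$ cancel by (3.3).

In the coordinates (3.8), $\tau=t+O(t^2)$ and
$$u_j=\tau g_j-\tfrac16\tau^3(g_j''+k^2g_j)+O(\tau^4).$$
The same expansion holds for $\phi_j$ with $\gamma_j$ in place of $g_j$. By (3.3), $\sum_j\gamma_jg_j=0$ and $\sum_j\gamma_jg_j''=\sum_j\gamma_j''g_j=2$. Hence $\sum_ju_j\phi_j=-\frac23t^4+O(t^5)$, and (A.6) gives
$$[f_n]^{-2}\sum_j\mathfrak b_{f_n}^2(u_j,\phi_j)\to\tfrac23k^2.\tag{A.7}$$

It remains to treat the last term of (A.5). Extend $g_j$ and $\gamma_j$ constantly along the normals and multiply by $\chi$. The resulting functions satisfy $\sum_j\tilde\gamma_j\tilde g_j=0$. Define
$$I_n(v)=-2k^2\int_St\,(\Re F_n')\,v.$$
By Hardy's inequality and Step 3, $I_n$ is bounded and tends weakly to zero in $\mathcal H'$. Since $u_j-t\tilde g_j$ and $\phi_j-t\tilde\gamma_j$ are $O(t^2)$, (A.6) gives
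$$\mathfrak b_{F_n}^1(u_j,v)=I_n(\tilde g_jv)+o(\|v\|_{H^1}),\qquad\mathfrak b_{F_n}^1(v,\phi_j)=I_n(\tilde\gamma_jv)+o(\|v\|_{H^1}).$$

Let $y_n\in\mathcal H$ solve $\mathfrak a(y_n,\cdot)=-I_n$. Then $y_n\rightharpoonup0$ in $\mathcal H$, so $y_n\to0$ in $L^2$. Consequently
$$\mathfrak a(\tilde g_jy_n,v)-\mathfrak a(y_n,\tilde g_jv)=\int_Sy_n\,(2\nabla\tilde g_j\cdot\nabla v+v\,\Delta\tilde g_j)=o(\|v\|_{H^1}).$$
Comparing with (A.4) gives $e_j/[f_n]=\tilde g_jy_n+o(1)$ in $\mathcal H$. Therefore
$$[f_n]^{-2}\sum_j\mathfrak b_{f_n}(e_j,\phi_j)=I_n\Big(\sum_j\tilde\gamma_j\tilde g_j\,y_n\Big)+o(1)=o(1).$$
With (A.7), the summed identity gives $0=\frac23k^2$. This contradiction proves (A.2). ∎
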